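# Free Advice, Paid Spectrum: The Optimal Hybrid Market for Large White Space Networks with Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white space database knows how its users interfere, but it can neither exclude them from unlicensed channels nor dictate their choices. Luo, Gao and Huang proposed that it sell interference reports alongside leased channels (HySIM). We determine the most that *any* business model can earn in a large network of this kind. We assume i.i.d. light-tailed fading seen only by the database, path loss among finitely many zones, independent private valuations, and $N$ users on $K$ channels with $K\ln K/N\to h\in(0,\infty)$. We characterize the outcomes of all channel assignments by entropy inequalities. We then show that the optimal profit converges to the value of a convex program, which private channel recommendations approach in exact equilibrium.

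For one zone, a smooth convex rate function and regular valuations, we solve the program to first order under heavy load ($h\to0$). The seller should advise ordinary users for free, pack them more tightly, and sell the channels that this relieves. With uniform valuations, information then adds at least 5.37 times as much profit as in fully coordinated HySIM. In the uniform case without leasing, we also give a greedy mechanism for fixed $K\ge3$ and $N\to\infty$. Its guaranteed share of the optimal profit tends to $2\sqrt2/3\approx94\%$ as $K$ grows.

## I. Introduction

### A. Background

Unlicensed devices find vacant TV channels by querying a geo-location database. This basic service is free, so the operator needs another source of income. Two classes of markets have been proposed. A *spectrum market* leases licensed channels for exclusive use. An *information market* sells reports of the interference on the unlicensed channels [2].

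Luo, Gao and Huang [1] combined the two in HySIM. They observed that a subscriber's channel choice is predictable, so each subscriber improves the reports sold to the others. In their simulations, revenue sharing comes within 4% of the profit of a coordinated database and licensee. Later work treats competing databases [3] and other commission schemes [4].

These studies fix the product and optimize its price. However, a database that predicts choices also influences them, and can use this influence to shape the interference itself. This raises a more basic question: *what should the database sell, and how much can it earn?*

The theory of selling information [5], [6] does not settle this question. The closest result we know is by Bonatti *et al.* [7]. They show that truthful reporting and obedience can be treated separately. They also solve a game with binary states, binary actions and additive externalities, in which low types receive no net benefit from information. We use both ideas, but here the set of feasible outcomes is itself unknown. Information design in congestion games has been studied without screening or payments [8]. In the freemium model of [9], free information raises the same buyer's willingness to pay, whereas ours benefits other buyers. Paris Metro pricing [10] sells low congestion, but requires the right to exclude.

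### B. Contributions

We build on the interference model in the appendix of [1] and optimize over all mechanisms. Sections II and V give the precise assumptions. The analysis has three layers.

*1) Layer I: Business Model (Section V).* For one zone, smooth convex rates and regular valuations, coordinated HySIM is strictly suboptimal for every $h$. We find the optimum to first order under heavy load. We also find its light-load limit when fading can be arbitrarily deep.

*2) Layer II: Mechanism (Section IV).* When $K\ln K/N\to h$, we determine the limit of the optimal profit, for any path loss among finitely many zones.

*3) Layer III: Channel Assignment (Section III).* In the same limit, we determine which combinations of average rates and outside options are physically possible.

The main points are as follows.

- *Novelty.* To our knowledge, this is the first characterization of the optimal mechanism for such a market. It shows that a seller with no rights over a band can create and sell quiet channels in it.
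- *Techniques.* Layer III adapts first and second moment methods for coloring random graphs [11], [12]. The scale of $\log N$ links per channel is known from [13]. Layer II combines Myerson's payment identity [14] with optimization over interim outcomes, as in [15].
- *Performance.* Section VI treats fixed $K$ with one zone, uniform valuations and no leasing. At $K=20$, a greedy mechanism asymptotically earns 4.4 times the HySIM profit. The greedy step and its constant $2\sqrt2/3$ come from the large submatrix problem [16], [17]. Our contribution there is to turn the saved interference into revenue.

## II. System Model

### A. Network

There are $N$ users and $K$ unlicensed channels, and $\lambda=N/K$. User $i$ lies in a publicly known zone $a_i$. There are finitely many zones, and the fraction of users in zone $a$ tends to $\omega_a>0$. The path gain from zone $a'$ to zone $a$ is $G_{aa'}>0$. The fading gain from user $j$ to user $i$ on channel $k$ is $w_{ijk}$.

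**Assumption 1.** The gains $w_{ijk}$, $i\ne j$, are i.i.d. and nonnegative, with mean $1$ and variance $s^2>0$. The set on which $\Lambda(t)=\ln\mathbb E e^{tw}$ is finite is open.

This covers Rayleigh, Rician, Nakagami and bounded fading. Let $I(x)=\sup_t\{tx-\Lambda(t)\}$ be the Cramér function. It is convex, and $I(1)=0$.

An *assignment* is a vector $\sigma\in\{0,1,\dots,K\}^N$, where $0$ denotes a leased channel. The normalized interference that user $i$ would meet on channel $k$ is
$$z_{ik}=\frac1\lambda\sum_{j\ne i:\ \sigma_j=k}G_{a_ia_j}w_{ijk}.$$

### B. Unlicensed User

On channel $k$, user $i$ obtains utility $u(z_{ik})$. The function $u:[0,\infty)\to[0,\infty)$ is continuous and strictly decreasing, for example a Shannon rate. Unlike [1], we treat TV and outside interference as a fixed noise floor inside $u$. A leased channel gives utility $L\ge u(0)$. A uniformly random unlicensed channel gives the *blind utility*
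$$\beta_i=\frac1K\sum_k u(z_{ik}).$$

The payoff of user $i$ is $\theta_i$ times its utility, minus its payment. The private types $\theta_i$ are i.i.d. and independent of the gains. Their distribution $F$ has a continuous positive density on $[0,1]$. The virtual value
$$\phi(\theta)=\theta-\frac{1-F(\theta)}{F'(\theta)}$$
satisfies $\int_\tau^1\phi\,dF=\tau(1-F(\tau))$. In particular, $\mathbb E\phi=0$.

### C. Geo-location Database

The database and the licensee act as one *seller*, as in the coordinated benchmark of [1]. The seller observes the gains and the users do not. Each lease costs the seller $\kappa\ge0$. The model of [1] has $\kappa=0$.

A *mechanism* is any procedure, committed to in advance, in which users send messages, receive private signals, make payments and may obtain leases. A user may stay out and pay nothing. Afterwards, lessees use their leases, and all other users simultaneously choose any unlicensed channel they like. Payments cannot depend on this choice.

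Let $\Pi_N^*$ be the supremum of the expected profit per user over all mechanisms and their Bayes–Nash equilibria.

### D. Three-Layer Analysis

In Sections III–V we let $N\to\infty$ with
$$\frac{\ln K}{\lambda}\to h\in(0,\infty).\tag{1}$$
Then $K\to\infty$, $\lambda\to\infty$ and $\ln N\sim h\lambda$. A small $h$ means a heavy load. We work backward, from assignments to mechanisms to business models.

## III. Layer III – Channel Assignment and Capacity Region

In this section we ignore incentives and ask what an assignment can achieve.

### A. Outcomes and Plans

Divide the users, independently of the gains, into finitely many *classes*. Class $c$ lies within one zone $a(c)$ and has $N_c$ users, where $N_c/N\to\omega_c>0$ in probability. The *outcome* $O(\sigma)=(y_c,v_c,d_c)_c$ lists the averages over each class of
$$\mathbf 1\{\sigma_i=0\},\qquad \mathbf 1\{\sigma_i\ne0\}\,u(z_{i\sigma_i}),\qquad \mathbf 1\{\sigma_i\ne0\}\,\beta_i .$$
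An empty class has averages zero.

**Definition 1 (Pattern).** A pattern $P$ is a finite, possibly empty, set of *groups*. Each group $r$ has a class, and hence a zone $a(r)$, and a mass $m_r>0$. Each ordered pair of groups has a number $x_{rr'}\ge0$. The pattern is *$h$-admissible* if every subset $S$ of its groups satisfies
$$\sum_{r,r'\in S}m_rm_{r'}I(x_{rr'})\le h\sum_{r\in S}m_r.\tag{2}$$

A pattern describes one channel. Group $r$ has $m_r\lambda$ users, and $x_{rr'}$ is the average fading from group $r'$ to group $r$. The interference met by group $r$ and by a blind visitor from zone $a$ are, respectively,
$$z_r=\sum_{r'\in P}G_{a(r)a(r')}m_{r'}x_{rr'},\qquad \ell_{aP}=\sum_{r'\in P}G_{a\,a(r')}m_{r'}.$$

**Definition 2 (Plan).** A plan consists of finitely many $h$-admissible patterns, channel shares $\pi_P>0$ summing to one, and lease shares $y_c\ge0$, such that
$$\sum_P\pi_P\sum_{r\in P\text{ of class }c}m_r=\omega_c(1-y_c).$$
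Its outcome is $(y_c,v_c,d_c)_c$, where
$$v_c=\frac1{\omega_c}\sum_P\pi_P\sum_{r\in P\text{ of class }c}m_ru(z_r),\qquad d_c=(1-y_c)\sum_P\pi_Pu(\ell_{a(c)P}).$$
The *capacity region* $\mathcal C_h$ is the closure of the set of outcomes of plans. It is compact.

### B. Capacity Region

**Theorem 1 (Capacity).** Under Assumption 1 and (1), the Hausdorff distance between $\{O(\sigma):\sigma\in\{0,\dots,K\}^N\}$ and $\mathcal C_h$ tends to zero in probability.

The proof is in Appendix A. Intuitively, each user brings $\ln K\approx h\lambda$ nats of choice, and shifting the average gain of a set of links to $x$ costs $I(x)$ nats per link. Condition (2) says that no set of users on a channel spends more than it brings. Subject to this, one user's choice may be spent for another user's benefit.

## IV. Layer II – Optimal Mechanism

We now add incentives, starting with two conditions that every mechanism must meet.

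**Lemma 1 (Incentives).** In any equilibrium, let $q_i(\theta)$ be the expected utility of user $i$ with type $\theta$.

(a) The function $q_i$ is non-decreasing, and the user's expected payment is at most $\mathbb E[\phi(\theta_i)q_i(\theta_i)]$.

(b) For $\theta>0$, we have $\mathbb E[\mathbf 1\{\sigma_i\ne0\}(u(z_{i\sigma_i})-\beta_i)\mid\theta_i=\theta]\ge0$.

*Proof.* Let $p_i(\theta)$ be the expected payment. Type $\theta$ can copy the whole strategy of type $\theta'$ and obtain $\theta q_i(\theta')-p_i(\theta')$. By the envelope argument of [14], $q_i$ is non-decreasing and $\mathbb Ep_i=\mathbb E[\phi q_i]+p_i(0)$. Type $0$ can stay out, so $p_i(0)\le0$. If (b) failed, the user would gain by choosing a uniformly random channel whenever it has no lease. ∎

Let $\mathcal T$ be a partition of $[0,1]$ into finitely many intervals, called *tiers*, numbered $j=1,2,\dots$ from the bottom. Take the classes to be the pairs $c=(a,j)$ of a zone and a tier. Let $\phi_c$ be the mean of $\phi$ on the tier. Let $\epsilon_{\mathcal T}$ be the expected absolute difference between $\phi(\theta)$ and its tier mean. Define
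$$\begin{aligned}V_{\mathcal T}(h)=\max\ &\sum_c\omega_c(\phi_cq_c-\kappa y_c),\qquad q_c=v_c+Ly_c,\\ \text{s.t. }&(y,v,d)\in\operatorname{conv}\mathcal C_h,\quad v_c\ge d_c,\quad q_{(a,j)}\le q_{(a,j+1)}.\end{aligned}\tag{3}$$

**Theorem 2 (Optimal Profit).** Under Assumption 1 and (1),
$$\Pi_N^*\to V(h):=\sup_{\mathcal T}V_{\mathcal T}(h),\qquad\text{and}\qquad 0\le V(h)-V_{\mathcal T}(h)\le L\epsilon_{\mathcal T}.$$
For every $\varepsilon>0$ and all large $N$, a profit of at least $V(h)-\varepsilon$ is earned in an exact equilibrium of a mechanism of the following form. Each zone has a finite price list whose lowest tier is free. Each user receives either a lease or one recommended channel.

*Proof.* For a mechanism and an equilibrium, classify users by their true types and put
$$\bar O_c=\mathbb E\Big[\frac{N_c}{\mathbb EN_c}O_c(\sigma)\Big].$$
For $c=(a,j)$, this is the average over users in zone $a$ of their expected outcome given that their type is in tier $j$. Since $N_c/\mathbb EN_c\to1$ in mean, $\bar O=\mathbb E\,O(\sigma)+o(1)$ uniformly over mechanisms.

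*Upper bound.* By Theorem 1, $\bar O$ is within $o(1)$ of $\operatorname{conv}\mathcal C_h$. By Lemma 1, it satisfies the inequalities in (3), and the profit exceeds its objective value by at most $L\epsilon_{\mathcal T}+o(1)$. Compactness gives $\limsup\Pi_N^*\le V_{\mathcal T}(h)+L\epsilon_{\mathcal T}$.

*Lower bound.* Consider the plan with no leases and one pattern, which has one group per class, $m_c=\omega_c$ and $x_{(a,j),c'}=1-\delta j$. For small $\delta>0$ it is admissible and satisfies all inequalities in (3) strictly. Mixing it with an optimizer gives a point $O^\circ\in\operatorname{conv}\mathcal C_h$ with strict inequalities and value at least $V_{\mathcal T}(h)-\varepsilon$. Write $O^\circ$ as the mean of a finite lottery on $\mathcal C_h$.

Each user reports a tier. The seller secretly draws a target from the lottery. It picks $\sigma$ uniformly among the assignments whose outcome, for the reported classes, is closest to the target. It gives user $i$ the lease or recommendation $\sigma_i$.

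Under truthful and obedient play, Theorem 1 gives $\bar O\to O^\circ$. Hence $\bar O$ satisfies the inequalities for large $N$. The rule is symmetric among the users of a zone. So any user of zone $a$ who reports $j$ has expected outcome $\bar O_{(a,j)}$, whatever its true type.

The rule is also symmetric in the channels. A user who is recommended $k$ therefore expects the same utility on all channels other than $k$. The inequality $\bar v_c\ge\bar d_c$ says that $k$ is at least as good as the average channel, and hence as any other. Thus obedience is optimal after every report.

Let $\tau_j$ be the upper end of tier $j$, and charge
$$p_{a,1}=0,\qquad p_{a,j+1}-p_{a,j}=\tau_j\,(\bar q_{(a,j+1)}-\bar q_{(a,j)}).$$
Since $\bar q$ increases with the tier, truthful reporting is optimal.

If a user stays out, the seller computes $\sigma$ as if it had reported tier 1. Its utility is then $\mathbb E\beta_i\le L\bar y_{(a,1)}+\bar d_{(a,1)}\le\bar q_{(a,1)}$, so staying out does not help.

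Summation by parts shows that the profit is the objective of (3) at $\bar O$, up to $o(1)$. Therefore $\liminf\Pi_N^*\ge V_{\mathcal T}(h)$. Finally, $\epsilon_{\mathcal T}\to0$ with the mesh of $\mathcal T$. ∎

## V. Layer I – Optimal Business Model

In this section we evaluate the program and compare it with HySIM.

**Assumption 2.** There is one zone, with $G=1$. The function $u$ is convex and has a bounded continuous second derivative. The virtual value $\phi$ is strictly increasing.

Let $R(y)=yF^{-1}(1-y)$. This revenue curve is strictly concave, with $R'(y)=\phi(F^{-1}(1-y))$. Suppose the top fraction $y$ of users lease, the next fraction $\eta$ get utility $q_1$, and the rest get $q_0\le q_1$ for free. At the prices that make the marginal types indifferent, the profit is
$$(L-q_0)R(y)-\kappa y+(q_1-q_0)\big(R(y+\eta)-R(y)\big).\tag{4}$$
This is also the objective of (3) for these three tiers.

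### A. Benchmarks

Leasing alone earns
$$W(y)=(L-u(1-y))R(y)-\kappa y.$$
Let $y^*$ be its maximizer, which Appendix B shows to be unique. Put $W^*=W(y^*)$, $\ell^*=1-y^*$ and $\rho=R'(y^*)$.

We have $y^*<1$, because $W(1)<\max\{W(0),W(1/2)\}$. We also have $\rho>0$. Indeed, $\rho=1$ if $y^*=0$, and otherwise $W'(y^*)=0$ gives $\rho\,(L-u(\ell^*))=\kappa+|u'(\ell^*)|R(y^*)$.

In the appendix of [1], a subscriber picks the smallest of $K$ independent sums of $\eta\lambda$ gains, where $\eta$ is the share of subscribers. The interference from non-subscribers is then added. Let
$$J(t)=\min\{x:I(x)\le t\}.$$
By Cramér's theorem, the smallest normalized sum tends to $\eta J(h/\eta)$. With $\ell=1-y$, the coordinated HySIM profit is therefore
$$H(h)=\max_{y+\eta\le1}\Big\{W(y)+\Big[u\big(\ell-\eta(1-J(h/\eta))\big)-u(\ell)\Big]\big(R(y+\eta)-R(y)\big)\Big\},\tag{5}$$
where $y,\eta\ge0$ and the bracket is zero at $\eta=0$. All our comparisons use this valuation of a report from [1].

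### B. Free Enrollment

**Proposition 1 (Strict Improvement).** Under Assumptions 1 and 2, $V(h)>H(h)$ for every $h>0$.

*Proof.* Fix $y$ and $\eta>0$. Use one pattern, with a paying group of mass $\eta$ and a free group of mass $\ell-\eta$. Set $x_{rr'}=J(h/\eta)$ when $r$ is the paying group, and $x_{rr'}=1$ otherwise. Both nontrivial cases of (2) reduce to $\eta I(J(h/\eta))\le h$, which holds. Free users get exactly the blind utility, so the plan is feasible in (3). By (4),
$$V(h)\ge W(y)+\Big[u\big(\ell-\ell(1-J(h/\eta))\big)-u(\ell)\Big]\big(R(y+\eta)-R(y)\big).\tag{6}$$
Since $\rho>0$, we have $H(h)>W^*$. A maximizer of (5) thus has $R(y+\eta)>R(y)$, which forces $0<\eta<\ell$. At that maximizer, the right side of (6) strictly exceeds $H(h)$. ∎

Enrolling the non-payers multiplies each payer's interference reduction by $\ell/\eta$. The seller thus obtains the positive externality of [1] without lowering its price to attract subscribers.

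### C. Optimal Solution

**Theorem 3 (Optimal Business Model).** Suppose Assumptions 1 and 2 hold.

(a) *Heavy load.* As $h\to0$,
$$V(h)=W^*+\big[\rho\,(\ell^*)^{3/2}+o(1)\big]\,|u'(\ell^*)|\,s\sqrt{2h},$$
$$H(h)=W^*+\Big[\max_{0\le\eta\le\ell^*}\sqrt\eta\,\big(R(y^*+\eta)-R(y^*)\big)+o(1)\Big]\,|u'(\ell^*)|\,s\sqrt{2h}.$$
Three tiers suffice to approach the first coefficient: free advice, paid advice leading to a lightly loaded channel, and a lease. For uniform types,
$$\lim_{h\to0}\frac{V(h)-W^*}{H(h)-W^*}=\frac52\Big(\frac53\Big)^{3/2}\Big(\frac{1-y^*}{1-2y^*}\Big)^{3/2}>5.37 .$$

(b) *Light load.* Suppose the gains have essential infimum $0$, and let $y_m$ maximize $R$. Then
$$\lim_{h\to\infty}V(h)=\max_{0\le y\le y_m}\big\{(u(0)-u(1-y))R(y_m)+(L-u(0))R(y)-\kappa y\big\}.$$

The proof is in Appendix B. In (a), the seller places compatible free users together. It then crowds their channels until following its advice is only just better than choosing blindly. This relieves a few other channels, whose identities it sells to the highest types that do not lease. A free user cannot find these channels except by a random guess. The entire interference saving is thereby sold at the marginal revenue $\rho$ of the last lessee.

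The ratio in (a) compares the profit *added* by information. If $\kappa\ge L-u(1)$, then $y^*=0$ and $W^*=0$, and it compares total profits.

In (b), if $L=u(0)$, the maximum is at $y=0$. Advice then reproduces exclusive channels, and the limiting optimum uses no leases even when they cost nothing.

## VI. Performance with a Fixed Number of Channels

Theorem 2 needs $K\to\infty$, and its mechanism searches over all assignments. The following mechanism needs neither.

*Greedy mechanism.* Users choose between a free tier and a paid tier. The seller secretly picks one channel at random and recommends it to all paying users. It then takes the free users in a secret random order. For the current user $j$ and each other channel $k$, it computes
$$S_{jk}=\sum_{i\text{ already on }k}(w_{ijk}+w_{jik}).$$
It converts $S_{jk}$ to its quantile in the distribution of a sum of that many gains, randomizing at atoms. It recommends the channel with the lowest quantile. This takes $O(N^2)$ additions and $O(NK)$ quantile evaluations.

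Let $\mu_K$ be the expected maximum of $K$ independent standard normal variables, and let $\nu=s|u'(1)|/\sqrt\lambda$.

**Theorem 4 (Fixed $K$).** Suppose Assumptions 1 and 2 hold, types are uniform, and leasing is unavailable. Fix $K\ge3$ and let $N\to\infty$.

(a) At a suitable price, the greedy mechanism has an exact equilibrium with profit per user at least
$$\Big[\frac{2\sqrt2}3\Big(1-\frac1K\Big)\Big(1-\frac3{2K}\Big)\mu_{K-1}-o(1)\Big]\nu.$$

(b) No mechanism earns more than $(\sqrt{2\ln K}+o(1))\nu$ per user.

The proof is in Appendix C. Since $\mu_K\sim\sqrt{2\ln K}$, the ratio of the two coefficients tends to $2\sqrt2/3$.

For comparison, the central limit theorem values a report in [1] at $(\mu_K\sqrt\eta+o(1))\nu$. The HySIM coefficient is therefore $\mu_K\max_\eta\eta^{3/2}(1-\eta)\approx0.186\,\mu_K$. The table evaluates the three coefficients.

| $K$ | 3 | 5 | 10 | 20 | 50 |
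|---|---|---|---|---|---|
| HySIM | 0.157 | 0.216 | 0.286 | 0.347 | 0.418 |
| Greedy mechanism | 0.177 | 0.543 | 1.071 | 1.528 | 2.009 |
| Bound on all mechanisms | 1.482 | 1.794 | 2.146 | 2.448 | 2.797 |

## VII. Conclusion

We characterized the capacity region and the optimal profit of a large hybrid market with independent fading. In the one-zone model under heavy load, the best use of interference information is to give advice away and sell the spectrum that it frees.

We do not have a closed form for $V(h)$ at intermediate loads, and our bounds for fixed $K$ do not meet. The model also assumes a single seller with commitment, and users who neither sense channels nor share recommendations. Relaxing these assumptions would show how well secrecy can substitute for spectrum rights in practice.

## Appendix

Below, $C$ denotes a constant that may change from line to line.

### A. Proof of Theorem 1

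Put $\ell_{ik}=\lambda^{-1}\sum_{j:\sigma_j=k}G_{a_ia_j}$. We first show that blind utilities depend only on the loads.

**Lemma 2 (Blind Utility).** In probability,
$$\max_\sigma\frac1{NK}\sum_{i,k}|u(z_{ik})-u(\ell_{ik})|\to0.$$

*Proof.* Fix $\sigma$. The $NK$ terms are independent and lie in $[0,L]$. Also, $\mathbb E(z_{ik}-\ell_{ik})^2\le C(1+\ell_{ik})/\lambda$.

The function $u$ is continuous and has a limit at infinity. So for each $\varepsilon$ there is a $\delta$ such that $|z-\ell|\le\delta(1+\ell)$ implies $|u(z)-u(\ell)|\le\varepsilon$. By Chebyshev's inequality, each term has mean $o(1)$, uniformly in $\sigma,i,k$.

By Hoeffding's inequality, the average exceeds its mean by $\varepsilon$ with probability at most $e^{-2\varepsilon^2NK/L^2}$. There are $(K+1)^N$ assignments and $K\to\infty$, so a union bound applies. ∎

**Lemma 3 (Filling a Channel).** Fix $\varepsilon>0$ and a pattern that is $h'$-admissible for some $h'<h$, with every $x_{rr'}$ in the range of $\Lambda'$. Fix a channel $k$ and disjoint pools $U_r$, each with at least $\varepsilon N$ users of zone $a(r)$. With probability $1-o(1)$, uniformly in the pools, one can select $\lfloor m_r\lambda\rfloor$ users from each pool with the following property. When only these users are on $k$, each one from $U_r$ has interference within $\varepsilon$ of $z_r$.

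*Proof.* Call a selection of the right sizes a *candidate*. It has $n=O(\ln N)$ users. For $i\in U_r$ and $j\in U_{r'}$, choose $t_{ij}$ with $\Lambda'(t_{ij})=x_{rr'}$. For a set $T$ of pooled users, put
$$Z_T=\prod_{i\ne j\in T}e^{t_{ij}w_{ijk}-\Lambda(t_{ij})}.$$
For a candidate $A$, let $Q_A$ be the law with density $Z_A$. Under $Q_A$, the gains inside $A$ are independent with means $x_{rr'}$.

The difference between the two sides of (2) is convex in each mass separately, so its maximum over a box is at a vertex. Hence (2), at level $h'$, remains true for any masses $m'_r\in[0,m_r]$. For small $\gamma>0$,
$$\Lambda((1+\gamma)t)-(1+\gamma)\Lambda(t)=\gamma I(\Lambda'(t))+O(\gamma^2).$$
Together these give, for every $T\subseteq A$,
$$\ln\mathbb E_{Q_A}Z_T^\gamma\le\gamma\lambda|T|(h'+C\gamma)\le\gamma(1-2\delta)|T|\ln N,$$
for suitable fixed $\gamma,\delta>0$ and large $N$. By Markov's inequality,
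$$Q_A\big(Z_T>N^{(1-\delta)|T|}\big)\le N^{-\gamma\delta|T|}.$$
The sum of these bounds over nonempty $T\subseteq A$ is $(1+N^{-\gamma\delta})^n-1=o(1)$.

Let $E_A$ be the event that $Z_T\le N^{(1-\delta)|T|}$ for all $T\subseteq A$ and that every member has the required interference. By Chernoff's bound, each member fails the latter condition with $Q_A$-probability $e^{-\Omega(\lambda)}$. So $Q_A(E_A)=1-o(1)$.

Let $Y$ be the average of $Z_A\mathbf 1_{E_A}$ over all candidates. Then $\mathbb EY=1-o(1)$. If $A\cap A'=T$, then $Z_AZ_{A'}/Z_T$ is a product of independent factors of mean one. Therefore
$$\mathbb E[Z_A\mathbf 1_{E_A}Z_{A'}\mathbf 1_{E_{A'}}]\le N^{(1-\delta)|T|}.$$
Two independent uniform candidates share $p$ users with probability at most $(n^2/(\varepsilon N))^p$. Thus
$$\mathbb EY^2\le\sum_{p\ge0}(n^2N^{-\delta}/\varepsilon)^p=1+o(1),$$
and $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$. ∎

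*Achievability.* Fix a plan and a small $\varepsilon>0$. Replace each $x$ by $1+(1-\varepsilon)(x-1)$. By convexity, the patterns become $(1-\varepsilon)h$-admissible. The new values lie in the interior of the convex hull of the support of $w$. By Assumption 1, this interior is the range of $\Lambda'$.

Give each group $r\in P$ its own pool of $(\pi_Pm_r+o(1))N$ users from its class. Give pattern $P$ its own $\lfloor(1-\varepsilon)\pi_PK\rfloor$ channels. Fill the channels one at a time by Lemma 3, removing the selected users from the pools. The pools keep linear size, and they depend only on the classes and the gains of earlier channels. Hence the expected number of failures is $o(K)$.

Leave the failed and unused channels empty, and lease to all remaining users. By Lemma 2 and the continuity of $u$, the outcome is with high probability as close to that of the plan as we wish, once $\varepsilon$ is small. Applying this to a finite net of $\mathcal C_h$ proves one direction.

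*Converse.* Fix a small $\varepsilon>0$ and an integer $M$. For a channel $k$ and at most $M$ disjoint sets of users with sizes $n_r$, let $x_{rr'}$ be the average of $w_{ijk}$ over $i\in r$ and $j\in r'$. Here we set $w_{iik}=1$. We claim that, with high probability, all such choices satisfy
$$\sum_{r,r'}n_rn_{r'}I(x_{rr'})\le\frac{(n+2)\ln N}{1-\varepsilon},\qquad n=\sum_rn_r.\tag{7}$$

If $\bar w$ is the mean of $p$ gains, Chernoff's bound gives $\Pr(pI(\bar w)>t)\le2e^{-t}$. Hence $\mathbb Ee^{(1-\varepsilon)pI(\bar w)}\le2/\varepsilon$. By convexity, including the diagonal entries does not increase a block's contribution to (7). The blocks are independent, so a given choice violates (7) with probability at most $(2/\varepsilon)^{M^2}N^{-n-2}$. There are at most $K(NM)^n/n!$ choices of total size $n$. Summing over $n$ gives $O(K/N^2)$, which proves the claim.

Now take any $\sigma$. Group the users on each channel $k$ by class and by $\lfloor u(z_{ik})/\varepsilon\rfloor$. This gives at most $M$ groups per channel, where $M$ does not depend on $N$. Form a pattern with $m_r=n_r/\lambda$ and the averages $x_{rr'}$. Then $z_r$ is the group average of $z_{ik}$, up to $O(1/\lambda)$. Since $u$ is monotone and uniformly continuous, every member satisfies $|u(z_r)-u(z_{ik})|\le\varepsilon+o(1)$.

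Call a group *small* if $m_r<\varepsilon/M$. Small groups contain at most $\varepsilon N$ users in total. For each small $r$, reset $x_{rr'}=1$ for all $r'$. A set consisting of small groups now has zero cost in (2). Any other set has $n\ge\varepsilon\lambda/M\to\infty$. By (7), the pattern is therefore $h/(1-2\varepsilon)$-admissible for large $N$.

Multiply all masses by $1-2\varepsilon$, which makes the pattern $h$-admissible. Give each channel's pattern the share $1/K$. With high probability $(1-2\varepsilon)N_c/N\le\omega_c$, so leasing the remaining mass yields a plan. Finally, $\sup_z|u((1-2\varepsilon)z)-u(z)|\to0$ as $\varepsilon\to0$. With Lemma 2, this shows that the plan's outcome is arbitrarily close to $O(\sigma)$ for small $\varepsilon$, uniformly in $\sigma$. ∎

### B. Proof of Theorem 3

*Preliminaries.* The function $I$ is smooth near $1$, with $I''(1)=s^{-2}$, and $0\le J\le1$. Hence, uniformly for $t\ge0$,
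$$1-J(t)=s\sqrt{2t}+O(t),\qquad(1-J(t))^2\le Ct.\tag{8}$$

Let $\hat R(y)=R(y^*)+\rho(y-y^*)\ge R(y)$, and let
$$\hat W(y)=(L-u(1-y))\hat R(y)-\kappa y\ \ge\ W(y).$$
The functions $\hat W$ and $W$ have the same value and derivative at $y^*$. Moreover,
$$\hat W''(y)=-u''(1-y)\hat R(y)+2\rho\,u'(1-y)\le-2\rho|u'(1)|.$$
It follows that
$$\hat W(y)\le W^*-\rho|u'(1)|(y-y^*)^2.\tag{9}$$
In particular, $y^*$ is unique.

*A Lagrangian bound.* Fix $\mathcal T$ and $\alpha\ge0$. Put $e_c=v_c-d_c$. Add $\sum_c\omega_c(\alpha-\phi_c)_+e_c$ to the objective of (3). This term is nonnegative at feasible points. The result is linear in the outcome, so it suffices to bound it for every single plan.

For a plan, let $\ell_P=\sum_{r\in P}m_r$ and $y=\sum_c\omega_cy_c$. Then $\ell:=1-y=\sum_P\pi_P\ell_P$. The blind utility is $b=\sum_P\pi_Pu(\ell_P)$, and $b\ge u(\ell)$ by Jensen's inequality. Since $q_c=b+(L-b)y_c+e_c$ and $\sum_c\omega_c\phi_c=0$, the Lagrangian equals
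$$\mathcal L_\alpha=\sum_c\omega_c\big[\phi_c(L-b)y_c+\max\{\phi_c,\alpha\}\,e_c\big]-\kappa y.\tag{10}$$

*Upper bound in (a).* Take $\alpha=\rho$. We have $e_c\le(L-b)(1-y_c)$, so the bracket in (10) is at most
$$(L-b)\big(\rho y_c+(\phi_c-\rho)_+\big)+\rho e_c.$$
Also, $\sum_c\omega_c(\phi_c-\rho)_+\le\mathbb E(\phi-\rho)_+=R(y^*)-\rho y^*$. Writing $\bar e=\sum_c\omega_ce_c$, we obtain
$$\mathcal L_\rho\le(L-b)\hat R(y)-\kappa y+\rho\bar e\le\hat W(y)+\rho\bar e.\tag{11}$$

To bound $\bar e$, write it as $\sum_P\pi_P(\Gamma_P-D_P)$, where
$$\Gamma_P=\sum_{r\in P}m_r\big(u(z_r)-u(\ell_P)\big),\qquad D_P=(\ell_P-\ell)\big(u(\ell)-u(\ell_P)\big).$$
Condition (2) with $S=P$ and Jensen's inequality give $\sum_rm_rI(z_r/\ell_P)\le h$. Put $t_r=(1-z_r/\ell_P)_+$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_rm_rt_r\le s\sqrt{2h\ell_P}+Ch,\qquad\sum_rm_rt_r^2\le Ch.$$
Let $\psi(\ell)=\ell^{3/2}|u'(\ell)|$, which is Lipschitz on $[0,2]$. There are two cases.

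- If $\ell_P\le2$, Taylor's theorem gives $\Gamma_P\le\psi(\ell_P)s\sqrt{2h}+Ch$. Also, $D_P\ge|u'(2)|(\ell_P-\ell)^2$. Completing the square gives $\Gamma_P-D_P\le\psi(\ell)s\sqrt{2h}+Ch$.
- If $\ell_P>2$, convexity gives $u(z_r)-u(\ell_P)\le Lt_r$, so $\Gamma_P\le C\sqrt{h\ell_P}$. Also, $D_P\ge\ell_P(u(1)-u(2))/2$. Hence $\Gamma_P-D_P\le0$ for small $h$.

Thus $\bar e\le\psi(1-y)s\sqrt{2h}+Ch$. Combine this with (9) and (11), and complete the square in $y-y^*$. The constants do not depend on $\mathcal T$, so
$$V(h)\le W^*+\rho\,\psi(\ell^*)s\sqrt{2h}+Ch.$$

*Lower bound in (a).* Write $\ell=\ell^*$. Fix $\varepsilon\in(0,1/2)$, and put $\gamma=s\sqrt{2h\ell}$ and $\Delta=(1-\varepsilon)^2\gamma/\varepsilon$. Lease to the top fraction $y^*$ of users, and use two patterns with one group each.

- A share $\varepsilon$ of the channels carries the paid tier, with load $\ell-\Delta$ and $x=1$.
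- The other channels carry the free tier, with load $\ell_1=\ell+(1-\varepsilon)\gamma$ and $x=J(h/\ell_1)$.

Both patterns are admissible. The mean load is $\ell$, so $b=u(\ell)+O(h)$ for fixed $\varepsilon$. By (8),
$$q_0=u(\ell)+\varepsilon\gamma|u'(\ell)|+O(h),\qquad q_1=u(\ell)+\Delta|u'(\ell)|+O(h).$$
For small $h$ we have $b<q_0<q_1\le L$, so the plan is feasible in (3). By (4) with $\eta=\varepsilon(\ell-\Delta)$, its value is
$$W^*+\gamma|u'(\ell)|\Big[\frac{1-2\varepsilon}{\varepsilon}\big(R(y^*+\varepsilon\ell)-R(y^*)\big)-\varepsilon R(y^*)\Big]+O(h).$$
The bracket tends to $\rho\ell$ as $\varepsilon\to0$. This matches the upper bound.

*HySIM.* By (8), the square bracket in (5) is $|u'(1-y)|s\sqrt{2h\eta}+O(h)$, uniformly in $y$ and $\eta$. By (9), the maximizing $y$ tends to $y^*$. This gives the expansion of $H$.

For uniform types, $\rho=1-2y^*$ and $R(y^*+\eta)-R(y^*)=\eta(\rho-\eta)$. The maximum of $\eta^{3/2}(\rho-\eta)$ is $\frac25(\frac35)^{3/2}\rho^{5/2}$, attained at $\eta=3\rho/5\le\ell^*$. The ratio follows.

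*Part (b).* For the lower bound, take $\eta=y_m-y$ in (6) and use $J(t)\to0$ as $t\to\infty$. The endpoint $y=y_m$ follows by continuity.

For the upper bound, take $\alpha=0$ in (10) and use $e_c\le(u(0)-b)(1-y_c)$. This gives
$$\begin{aligned}\mathcal L_0&\le\sum_c\omega_c(\phi_c)_+\big[u(0)-b+(L-u(0))y_c\big]-\kappa y\\&\le(u(0)-u(1-y))R(y_m)+(L-u(0))R(\min\{y,y_m\})-\kappa y.\end{aligned}$$
The last expression is decreasing for $y\ge y_m$. ∎

### C. Proof of Theorem 4

For an assignment, let $\ell_k=|\{j:\sigma_j=k\}|/\lambda$, and put
$$\delta^2=\sum_k(\ell_k-1)^2,\qquad\xi_{ik}=\frac1\lambda\sum_{j\ne i:\ \sigma_j=k}(w_{ijk}-1).$$
Then $z_{ik}=\ell_k+\xi_{ik}+O(1/N)$.

Let $\mathbf W_k$ be the matrix $(w_{ijk}-1)_{ij}$ with zero diagonal. In the expansion of $\mathbb E\operatorname{tr}(\mathbf W_k\mathbf W_k^{\mathsf T})^3$, a nonzero term uses each of its entries at least twice, so it has at most four free indices. Hence $\mathbb E\|\mathbf W_k\|^6=O(N^4)$. For every $\sigma$, therefore,
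$$\frac1N\sum_{i,k}\xi_{ik}^2\le\Xi:=\lambda^{-2}\max_k\|\mathbf W_k\|^2,\qquad\mathbb E\,\Xi=O(N^{-2/3})=o(\nu).\tag{12}$$

*Part (a).* Put $K'=K-1$, $\gamma=\frac{2\sqrt2}3\mu_{K'}$ and $\zeta=s/\sqrt\lambda$. Fix $D$ slightly below $K'\gamma(1-\frac1{2K})$. Suppose that the types above $\tau$ pay, where $1-\tau=(1-D\zeta)/K$, and that all users obey.

Each greedy step inspects fresh gains, so its $K'$ quantiles are independent and uniform given the past. The free users' channels are therefore i.i.d. uniform on the $K'$ channels. In particular, $\mathbb E\delta^2=O(1/N)$.

If the chosen channel already has $n$ users, its sum is distributed as the minimum of $K'$ independent sums of $2n$ gains. By the central limit theorem and uniform integrability, its mean falls short of $2n$ by $(\mu_{K'}+o(1))s\sqrt{2n}$. At step $j$, the number $n$ is binomial with parameters $j-1$ and $1/K'$. Sum over the $(K'+o(1))\lambda$ free users and use their symmetry. This gives
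$$\mathbb E[\xi_{i\sigma_i}\mid i\text{ is free}]=-(\gamma+o(1))\zeta.$$

A blind choice by a free user $i$ meets average interference $N^{-1}\sum_{j\ne i}w_{ij\sigma_j}$. If $j$ pays or precedes $i$, then $\sigma_j$ is independent of $w_{ij\cdot}$, and the term has mean one. If $j$ follows $i$ and $\sigma_j\ne\sigma_i$, then $w_{ij\sigma_j}$ is never inspected and again has mean one. The remaining terms, with $j$ later and on the same channel, carry half of the total saving. This is because $w_{ijk}$ and $w_{jik}$ enter $S_{jk}$ symmetrically.

The mean interference levels are thus as follows, up to $o(\zeta)$.

| Report | Recommended channel | Blind choice |
|---|---|---|
| Free | $1-(\gamma-D/K')\zeta$ | $1-\gamma\zeta/(2K)$ |
| Paid | $1-D\zeta$ | $1$ |

Each report has probability bounded away from zero. By symmetry, (12) and the bound on $\mathbb E\delta^2$, we have $\mathbb E(z-1)^2=o(\nu)$ in all four cases. Hence $\mathbb Eu(z)=u(1)+u'(1)(\mathbb Ez-1)+o(\nu)$.

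Our choice of $D$ gives $\gamma-D/K'>\gamma/(2K)$. So for large $N$, the recommendation beats a blind choice after either report. By channel symmetry it beats every other channel. A user who stays out is treated in the computation as a free user, and so gains nothing.

Let $q_1$ and $q_0$ be the exact expected utilities of the two tiers. Then $q_1-q_0=(DK/K'-\gamma+o(1))\nu>0$. The price $\tau(q_1-q_0)$ makes the threshold $\tau$ optimal, so we have an equilibrium. Its profit is $\tau(1-\tau)(q_1-q_0)$. As $D$ approaches its upper limit, $DK/K'-\gamma$ tends to $(K-\frac32)\gamma$. Letting $D$ do so slowly with $N$ proves (a).

*Part (b).* Let $\phi_i=2\theta_i-1$ and $\bar\phi=N^{-1}\sum_i\phi_i$. Add the inequality of Lemma 1(b), multiplied by $1-\phi_i\ge0$, to the payment bound of Lemma 1(a). The profit per user is then at most
$$\mathbb E\,\frac1N\sum_{i,k}c_{ik}u(z_{ik}),\qquad c_{ik}=\mathbf 1\{\sigma_i=k\}-\frac{1-\phi_i}K.\tag{13}$$
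Note that $\sum_kc_{ik}^2=1-(1-\phi_i^2)/K\le1$.

Expand
$$u(z_{ik})=u(\ell_k)+u'(1)\xi_{ik}+O\big(\delta|\xi_{ik}|+\xi_{ik}^2+1/N\big).$$
Put $c_0=|u'(K)|/(2K)$. Since $\ell_k\le K$ and $\sum_k(\ell_k-1)=0$, the terms $u(\ell_k)$ contribute
$$\frac1K\sum_k(\ell_k-1+\bar\phi)u(\ell_k)\le\bar\phi\,u(1)-2c_0\delta^2+C|\bar\phi|\delta.$$
By (12), the remainders contribute at most $C(\delta\sqrt\Xi+\Xi+1/N)$. Absorb the terms linear in $\delta$ into $c_0\delta^2$, at a cost of $C(\bar\phi^2+\Xi)$. We have $\mathbb E\bar\phi=0$ and $\mathbb E\bar\phi^2=O(1/N)$. So (13) is at most
$$\frac{|u'(1)|}{N\lambda}\,\mathbb E\max_\sigma\big\{X_\sigma-c_1N\lambda\delta^2\big\}+o(\nu),\qquad X_\sigma=-\sum_{i\ne j}c_{i\sigma_j}(w_{ij\sigma_j}-1),$$
where $c_1=c_0/|u'(1)|$.

Condition on the types. For fixed $\sigma$, the terms of $X_\sigma$ are independent. Their coefficients are at most one in absolute value, and their squares sum to at most $N\lambda(1+\delta)$. Hence, for small $t>0$,
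$$\ln\mathbb Ee^{tX_\sigma}\le\tfrac12s^2t^2(1+Ct)N\lambda(1+\delta).$$
By Jensen's inequality and a sum over the $K^N$ assignments, the expected maximum is at most
$$\frac{N\ln K}t+N\lambda\max_{\delta\ge0}\Big\{\tfrac12s^2t(1+Ct)(1+\delta)-c_1\delta^2\Big\}.$$
For $t=s^{-1}\sqrt{2\ln K/\lambda}$, this equals $Ns\sqrt{2\lambda\ln K}+O(N)$. Multiplying by $|u'(1)|/(N\lambda)$ proves (b). ∎
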